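# Sharp consistency thresholds and convergence for significance-based community detection in weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable community search (SCS) extracts communities from a weighted network by iterated multiple testing. Palowitch, Bhamidi and Nobel proved that the communities of a weighted stochastic block model are fixed points of SCS when the weights are bounded and the degree parameter satisfies $\lambda/\log n\to\infty$. We find the sharp threshold for this property. For light-tailed weights it is $\lambda=(\log n)/I_*$, with $I_*$ explicit. For weights with a regularly varying tail $\bar F$, consistency holds if and only if $n\lambda\bar F(\lambda)\to0$. We also prove that the search reaches the communities. With finite weight variance and any diverging degree, SCS has a vanishing error rate simultaneously from all seeds with an advantage of order $\lambda^{-1/2}$. We give matching upper and lower bounds on this error for two classes of weights. At polynomial degrees, we identify the set that SCS returns from a single node.

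## 1 Introduction

Many relational data sets record the intensity of each interaction as well as its presence. A basic task for such weighted networks is to locate communities, that is, node sets whose members interact unusually strongly.

One way to make "unusually" precise is to compare the network with a null model. Modularity (Newman and Girvan, 2004) scores entire partitions in this way. Extraction methods (Lancichinetti et al., 2011; Wilson et al., 2014) instead test individual nodes against a candidate set. Palowitch, Bhamidi and Nobel (2018), henceforth PBN, developed the extraction approach for weighted networks. Their algorithm, stable community search (SCS), repeatedly replaces a candidate set by the nodes significantly connected to it.

The main theorem of PBN states that the communities of an assortative weighted block model are fixed points of SCS with high probability. It assumes bounded weights and average degree of order $\lambda\gg\log n$. To our knowledge it remains the best guarantee for SCS. It does not say whether either assumption is needed. It also does not describe a run of the algorithm, since the underlying bounds apply to input sets fixed in advance, whereas the iterates depend on the network.

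This paper makes three contributions. (i) We locate the consistency threshold of SCS, with the exact constant for light-tailed weights and with a necessary and sufficient condition for power-tailed weights. (ii) We prove convergence of the unmodified algorithm from all weakly informative seeds at once, at any diverging degree, and we determine its error. (iii) We give guarantees that need no prior information about the communities, including one for single-node seeds.

### 1.1 Paper organization

Section 2 recalls the algorithm. Section 3 states the results and relates them to earlier work, and Section 4 lists what remains open. The proofs are in Appendices A–C.

### 1.2 Notation and terminology

A network on $N=\{1,\dots,n\}$ has a symmetric adjacency matrix $A$ and weight matrix $W$. For a matrix $Q$ and $B\subseteq N$, put $Q(u,B)=\sum_{v\in B}Q_{uv}$. The degree and strength of $u$ are $D(u)=A(u,N)$ and $S(u)=W(u,N)$, with totals $D_T$ and $S_T$. The symbol $\triangle$ denotes symmetric difference, and "w.h.p." means with probability tending to one. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ never depend on $n$, on nodes, or on node sets.

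## 2 The null model and the search algorithm

For a non-negative vector $x$, let $r_{uv}(x)=x(u)x(v)/\sum_wx(w)$ and $\tilde r_{uv}(x)=\min\{1,r_{uv}(x)\}$. The continuous configuration model of PBN joins $u$ and $v$ with probability $\tilde r_{uv}(D)$. It gives the edge a weight with mean $f_{uv}=r_{uv}(S)/\tilde r_{uv}(D)$ and variance $\hat\kappa f_{uv}^2$, where
$$\hat\kappa=\sum_{A_{uv}=1}(W_{uv}-f_{uv})^2\Big/\sum_{A_{uv}=1}f_{uv}^2 .$$
We set $f_{uv}=0$ if $u$ or $v$ is isolated. With $R_{uv}=W_{uv}-r_{uv}(S)$, the statistic for a node $u$ and a set $B$ is
$$Z(u,B)=\frac{R(u,B)}{\sigma(u,B)},\qquad \sigma(u,B)^2=\sum_{v\in B}r_{uv}(S)f_{uv}\{1-\tilde r_{uv}(D)+\hat\kappa\}.$$
If $\sigma(u,B)=0$, we take $Z=+\infty$ when $R(u,B)>0$ and $Z=-\infty$ otherwise.

Fix $\alpha\in(0,1)$. The update $U(B)$ is the set selected by the Benjamini–Hochberg (1995) procedure at level $\alpha$ from the p-values $1-\Phi(Z(u,B))$, $u\in N$. We use two properties of this procedure.

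- **(BH1)** If $k$ nodes have p-values at most $\alpha k/n$, all of them are selected.
- **(BH2)** No node with p-value above $\alpha$ is selected.

From a seed $B_1$, SCS computes $B_{t+1}=U(B_t)$ until a set repeats. We regard $B_t$ as defined for all $t\ge1$. A set $C$ is *stable* if $U(C)=C$.

## 3 Theoretical results

### 3.1 The weighted stochastic block model

Fix $K\ge2$ and symmetric $K\times K$ matrices $\mathbf P,\mathbf M$ with positive entries. Let $\mathbf H$ be their entrywise product. Node $u$ has a label $c(u)$ and propensities $\phi(u),\psi(u)$, all of which may depend on $n$. The communities are $C_i=\{u:c(u)=i\}$. Independently over pairs $u\le v$,
$$\mathbb P(A_{uv}=1)=p_{uv}=\rho\,\phi(u)\phi(v)\mathbf P_{c(u)c(v)},\qquad W_{uv}=A_{uv}\frac{\psi(u)\psi(v)}{\phi(u)\phi(v)}\mathbf M_{c(u)c(v)}\,\xi_{uv}.$$
Here $\rho=\rho_n$ is such that $p_{uv}\le1$, and $\lambda=n\rho$. The $\xi_{uv}$ are independent of $A$ and are independent copies of a variable $\xi>0$ with mean one, law $F$ and tail $\bar F$. This is the model of PBN, in the normalization used in their proofs.

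Define $x_j(B)=n^{-1}\sum_{v\in B\cap C_j}\psi(v)$, $\pi_n=x(N)$, and
$$\mathcal M_n=\mathbf H-\frac{\mathbf H\pi_n\pi_n^t\mathbf H}{\pi_n^t\mathbf H\pi_n},\qquad\text{so that }\mathcal M_n\pi_n=0 .$$
The following two assumptions are in force throughout.

**Assumption 1.** The numbers $\phi(u)$, $\psi(u)$ and $|C_i|/n$ lie in a fixed interval $[m_-,m_+]\subset(0,\infty)$, and $\pi_n$ converges to some $\pi$.

**Assumption 2.** The law $F$ is fixed and has finite variance, and $\lambda\to\infty$.

Let $\mathcal M=\lim\mathcal M_n$. For a non-empty proper subset $J\subset\{1,\dots,K\}$, put $e_i=1$ if $i\in J$ and $e_i=-1$ otherwise. We call $C=\bigcup_{j\in J}C_j$ a *target* if
$$e_i\sum_{j\in J}\mathcal M_{ij}\pi_j>0\quad\text{for every } i. \tag{1}$$
Since $\mathcal M\pi=0$, the assortativity condition of PBN is equivalent to
$$\mathcal M_{ij}<0\quad\text{for all } i\ne j. \tag{2}$$
Under (2), every non-empty proper union of communities is a target.

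We call $F$ *light-tailed* if $\mathbb Ee^{t\xi}<\infty$ for some $t>0$. We call it *power-tailed* if $\bar F$ is regularly varying with index $-\gamma$ for some $\gamma>2$.

### 3.2 Convergence of SCS

**Definition 1.** A non-empty set $B$ is *$L$-informative* for a target $C$ if
$$e_i\,(\mathcal M_nx(B))_i\ge L\sqrt{|B|/(n\lambda)}\quad\text{for every } i .$$
With $t_n=\lceil\log_2n\rceil+4$, the *error* of a seed is $\operatorname{err}(B_1)=\big|\bigcup_{t\ge t_n}(B_t\triangle C)\big|$.

Zero error means that SCS stops at exactly $C$ within $t_n$ updates. For two equal communities with $\psi\equiv1$ and (2), a surplus $|B\cap C_1|-|B\cap C_2|$ of order $Ln/\sqrt\lambda$ makes $B$ $L$-informative. The one-step result of PBN (their Theorem 4) needs a surplus of order $n$.

Exact constants require the node parameters to have a limiting distribution.

**Assumption 3.** The empirical law of the triples $(c(u),\phi(u),\psi(u))$ converges weakly to a law $\nu$, and the largest distance from a triple to the support of $\nu$ tends to zero.

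Let $(c,\phi,\psi)\sim\nu$ be independent of $\xi$, and let $\underline\phi_i$ be the least value of $\phi$ in the support among triples with label $i$. For a target $C$, put $\beta=\sum_{j\in J}\pi_j(\mathbf H\pi)_j/\pi^t\mathbf H\pi\in(0,1)$ and
$$g_i=e_i\,(\mathbb 1\{c\in J\}-\beta)\,\mathbf M_{ic}\,\psi/\phi,\qquad \Lambda_i(t)=\mathbb E\big[\phi\,\mathbf P_{ic}\,(1-e^{-tg_i\xi})\big],$$
$$I(C)=\min_i\ \underline\phi_i\,\sup_{t\ge0}\Lambda_i(t). \tag{3}$$
The quantity $\mathbb E[\phi\mathbf P_{ic}g_i]$ equals the left side of (1). For light-tailed $F$ it also equals $\Lambda_i'(0)$, so $0<I(C)<\infty$.

**Theorem 2.** *Let $C$ be a target. There is a constant $L_0$ such that the largest and smallest errors over all $L_0$-informative seeds, denoted $\operatorname{err}^+$ and $\operatorname{err}^-$, satisfy the following.*

*(a) $\operatorname{err}^+=o_P(n/\lambda)$. If $F$ is light-tailed, then $\operatorname{err}^+\le ne^{-a\lambda}$ w.h.p. for a constant $a>0$.*

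*(b) Suppose that Assumption 3 holds and that $\mathbb Ee^{t\xi}<\infty$ for all $t$. If $\liminf I(C)\lambda/\log n>1$, then $\operatorname{err}^+=0$ w.h.p. If $\limsup I(C)\lambda/\log n<1$, then*
$$\operatorname{err}^\pm=n\exp\{-(I(C)+o_P(1))\lambda\}.$$

*(c) Suppose that $F$ is power-tailed, and let $h_n=n\lambda\bar F(\lambda)$. Then $\operatorname{err}^+=O_P(h_n)$. In particular, $\operatorname{err}^+=0$ w.h.p. if $h_n\to0$. If $h_n\to\infty$, then $\operatorname{err}^-\gtrsim h_n$ w.h.p.*

These bounds hold for all such seeds on one event, so a seed may be chosen after looking at the network.

### 3.3 Sharp consistency theorem

Following PBN, we call SCS *consistent* if, for every $\alpha\in(0,1)$, the communities $C_1,\dots,C_K$ are all stable w.h.p.

**Theorem 3.** *Suppose that (2) holds.*

*(a) Let $F$ be light-tailed. There is a constant $a$ such that SCS is consistent whenever $\lambda\ge a\log n$.*

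*(b) Let $F$ be light-tailed, let Assumption 3 hold, and put $I_*=\min_jI(C_j)$. If $\liminf I_*\lambda/\log n>1$, then SCS is consistent. If $\limsup I_*\lambda/\log n<1$, then for every $\alpha$, w.h.p. some community is not stable.*

*(c) Let $F$ be power-tailed. Then SCS is consistent if and only if $n\lambda\bar F(\lambda)\to0$.*

Part (a) already contains the consistency theorem of PBN (their Theorem 5). Part (c) shows that no finite moment can replace their boundedness assumption: Pareto weights of index $\gamma$ require $\lambda\gg n^{1/(\gamma-1)}$.

For two equal communities with $\phi\equiv\psi\equiv1$, formula (3) is easy to evaluate.

- For unit weights, with $\mathbf P_{11}=\mathbf P_{22}=a>b=\mathbf P_{12}$, it gives $I_*=(\sqrt a-\sqrt b)^2/2$.
- For $\mathbf P\equiv1$ and exponential weights, with mean $m>1$ within communities and mean $1$ between them, it gives $I_*=(\sqrt m-1)^2/\{2(m+1)\}$.

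### 3.4 Initialization

We first consider the smallest possible seed. Let $\mathbf D_1$ and $\mathbf D_2$ be the diagonal matrices with entries $\mathbb E[\phi^2;c=j]$ and $\mathbb E[\phi\psi;c=j]$.

**Theorem 4.** *Suppose that (2) and Assumption 3 hold, that $F$ is light-tailed, and that $\alpha<1/2$. Let $n^{1/(q+1)}\ll\lambda\ll n^{1/q}$ for a fixed integer $q\ge1$. Suppose that the $i$-th column $y$ of*
$$\mathcal M\,\mathbf D_2\mathbf P(\mathbf D_1\mathbf P)^{q-1}$$
*has no zero entry. Then w.h.p., for every $v\in C_i$, SCS started from $\{v\}$ stops at exactly $\bigcup_{j:\,y_j>0}C_j$.*

As an example, let $c$ be uniform and independent of $(\phi,\psi)$ under $\nu$. Let each of $\mathbf P$ and $\mathbf H$ have a common diagonal value exceeding a common off-diagonal value. The displayed matrix is then a positive multiple of $\mathrm{Id}-\mathbf 1\mathbf 1^t/K$, so SCS started from any node returns that node's community. This covers $\lambda=n^\theta$ for every $\theta\in(0,1)$ whose reciprocal is not an integer.

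At lower degrees, seeds can be taken from the modularity relaxation of Chen, Li and Xu (2018). Let $\hat\Omega$ maximize $\langle R,\Omega\rangle$, up to additive error $n$, over positive semidefinite matrices with entries in $[0,1]$. Put $B^v=\{u:\hat\Omega_{uv}>1/2\}$.

**Proposition 5.** *Under (2), w.h.p. $B^v$ is $L_0$-informative for $C_{c(v)}$ for all but $O(n/\sqrt\lambda)$ nodes $v$.*

Suppose that Theorem 2 gives zero error for each community. Then w.h.p. the sets that SCS returns from at least $n(D_T/n)^{-1/4}$ of these seeds are precisely $C_1,\dots,C_K$. This is exact recovery in polynomial time, without knowledge of $K$.

For two communities, we can also describe every run that passes through large sets.

**Proposition 6.** *Let $K=2$ and $\rho\to0$, and assume (2). For every $\varepsilon>0$ there is $\alpha_0>0$ such that, for each $\alpha\le\alpha_0$, the following holds w.h.p. Whenever $|B|\ge\varepsilon n$ and $|U(B)|\ge\varepsilon n$, the set $U(B)$ is $L_0$-informative for $C_1$ or for $C_2$.*

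In this setting, whenever Theorem 2 gives zero error, $C_1$ and $C_2$ are w.h.p. the only stable sets with at least $\varepsilon n$ nodes.

### 3.5 Connection to exact recovery and related work

The condition $\lambda/\log n\to\infty$ also appears in the consistency theory of modularity (Bickel and Chen, 2009; Zhao, Levina and Zhu, 2012). Bhamidi et al. (2026) exhibit obstacles to the local optimization of modularity.

Sharp results are known for other procedures. Abbe, Bandeira and Hall (2016) and Mossel, Neeman and Sly (2016) found the information-theoretic threshold for two equal unweighted communities. It coincides with the first example in Section 3.3, so SCS is optimal in that model. Optimal error exponents were obtained for degree-corrected models by Gao et al. (2018), for weighted models by Xu, Jog and Loh (2020), and for variational EM by Liu, Wang and Yue (2026). Arts (2026) gives a sufficient constant for profile likelihood in the Poisson degree-corrected model. These results do not cover SCS, which tests against a single set under a fitted null model. The exponent $I(C)$ belongs to SCS, and we do not claim that it is information-theoretically optimal in general.

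Our proof follows the pattern of this literature: rough recovery, contraction of the error set, and a one-node large deviation estimate. The additional work lies in controlling the estimated null variance and the Benjamini–Hochberg cutoff uniformly over sets, with only two moments and without uniform concentration of the degrees. Expectation bounds like the one in Lemma 7 appear in Gittens and Tropp (2009). Proposition 5 uses the argument of Guédon and Vershynin (2016).

## 4 Discussion

The results determine when the true communities are stable and show that SCS finds them. Several questions remain. We do not treat the window $I_*\lambda\sim\log n$, or background nodes, for which (1) becomes an equality. For light tails with only some exponential moments, such as gamma weights, the stability threshold is exact, but the degree needed for convergence is determined only up to a constant. Below the threshold, we bound the error of the terminal sets without excluding cycles. Finally, we do not know how single-node seeds behave at logarithmic degree.

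## Appendix A. Proof of Theorem 2(a) and supporting lemmas

Throughout, $n$ is large and $C$ is a fixed target. The standard inequalities used below are in Boucheron, Lugosi and Massart (2013).

Write $\bar d=\mathbb ED$ and $\bar s=\mathbb ES$. Their entries are of order $\lambda$, and $\bar s(u)=\lambda\psi(u)(\mathbf H\pi_n)_{c(u)}$. The matrix $\bar R=\mathbb EW-\bar s\bar s^t/\bar s_T$ therefore satisfies
$$\bar R_{uv}=\rho\,\psi(u)\psi(v)(\mathcal M_n)_{c(u)c(v)},\qquad \bar R(u,B)=\lambda\psi(u)(\mathcal M_nx(B))_{c(u)}. \tag{4}$$
Put $e(u)=e_{c(u)}$, $E_t=B_t\triangle C$, and $\beta_n=\sum_{v\in C}\bar s(v)/\bar s_T$, so that $\beta_n\to\beta$. We use the matrix norm
$$\|Q\|=\max_{\|y\|_2\le1}\|Qy\|_1=\max_{x\in\{\pm1\}^n}\|Q^tx\|_2 .$$

**Lemma 7.** *W.h.p., $\|W-\mathbb EW\|\lesssim\sqrt{n\lambda}$ and $\|A-\mathbb EA\|\lesssim\sqrt{n\lambda}$.*

*Proof.* We treat $\Xi=W-\mathbb EW$; the proof for $A$ is the same. Split $\Xi$ into two triangular matrices. Each has independent centered entries of variance $O(\rho)$. Let $T$ be one of them, with rows $T_u$. By symmetrization and contraction with independent signs $\epsilon_u$,
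$$\mathbb E\|T\|\le\sup_{\|y\|_2\le1}\sum_u\mathbb E|\langle T_u,y\rangle|+2\,\mathbb E\Big\|\sum_u\epsilon_uT_u\Big\|_2\lesssim n\sqrt\rho=\sqrt{n\lambda}.$$

Next let $x,y$ attain $\|\Xi\|=x^t\Xi y$. Replacing $W_{uv}$ by an independent copy $W'_{uv}$ lowers $\|\Xi\|$ by at most $(|y_u|+|y_v|)|W_{uv}-W'_{uv}|$. The Efron–Stein inequality gives
$$\operatorname{Var}\|\Xi\|\le8\,\mathbb E\max_v\sum_uW_{uv}^2\le8n\sqrt\lambda+8\sum_{u,v}\mathbb E[W_{uv}^2;W_{uv}>\lambda^{1/4}]=o(n\lambda).$$
Chebyshev's inequality completes the proof. ∎

Call $u$ *typical* if $S(u)/\bar s(u)$ and $D(u)/\bar d(u)$ both lie in $[1/2,2]$.

**Lemma 8.** *W.h.p., the following hold for all $u$ and $B$, with constants independent of $\alpha$.*

1. $\|R-\bar R\|\lesssim\sqrt{n\lambda}$, *and hence* $\sum_u|R(u,B)-\bar R(u,B)|\lesssim n\sqrt{\rho|B|}$.
2. $\big|\sum_{v\in B}S(v)/S_T-\beta_n\big|\lesssim|B\triangle C|/n+\lambda^{-1/2}$.
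3. *There are $O(n/\lambda)$ atypical nodes, and $\hat\kappa\lesssim1$.*
4. *If $D(u)>0$, then* $\sigma(u,B)^2\lesssim(|B|/n+1/\lambda)\,S(u)^2/D(u)$.

*Proof.* Lemma 7, with $x=\mathbf 1$ in the definition of the norm, gives
$$\|S-\bar s\|_2+\|D-\bar d\|_2\lesssim\sqrt{n\lambda}. \tag{5}$$
Thus the sum of $S$ or $D$ over any set is within $O(n\sqrt\lambda)$ of the corresponding sum of means. This proves part 2 and shows that $S_T,D_T\asymp n\lambda$. Since $\|ab^t\|\le\sqrt n\|a\|_2\|b\|_2$, it also gives $\|SS^t/S_T-\bar s\bar s^t/\bar s_T\|\lesssim\sqrt{n\lambda}$. Part 1 follows.

By (5), there are $O(n/\lambda)$ atypical nodes, and their total degree is $O(n\sqrt\lambda)$. So order $n\lambda$ edges join typical nodes, and on these edges $f_{uv}\gtrsim1$. Averaging $\|\Xi x\|_2^2$ over sign vectors shows that $\sum\Xi_{uv}^2\le\|\Xi\|^2$, so $\sum W_{uv}^2\lesssim n\lambda$. Since $(W_{uv}-f_{uv})^2\le W_{uv}^2+f_{uv}^2$, part 3 follows.

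For part 4, put $b=|B|/n+1/\lambda$. By (5), $\sum_{v\in B}S(v)^2\lesssim n\lambda^2b$. By Cauchy–Schwarz, $\mathbb E[S(v)^2/D(v)\mid A]\lesssim D(v)$, where $0/0=0$. A Chernoff bound then shows that the sum of $S(v)^2/D(v)$ over all nodes with $D(v)<\bar d(v)/2$ has expectation $o(n)$. Hence w.h.p., for all $B$, we have $\sum_{v\in B}S(v)^2/D(v)\lesssim n\lambda b$. Using $1/\tilde r_{uv}\le1+1/r_{uv}$,
$$\sigma(u,B)^2\lesssim\frac{S(u)^2}{S_T^2}\Big\{\sum_{v\in B}S(v)^2+\frac{D_T}{D(u)}\sum_{v\in B}\frac{S(v)^2}{D(v)}\Big\}\lesssim b\,S(u)^2\Big\{\frac1n+\frac1{D(u)}\Big\}.$$
Since $D(u)\le n$, the claim follows. ∎

Put $z_0=|\Phi^{-1}(\alpha m_-/2)|+|\Phi^{-1}(\alpha)|$.

**Lemma 9.** *There is a constant $L_0$ such that the following holds on the event of Lemma 8. If $B$ is $L$-informative with $L\ge L_0$, then $|U(B)\triangle C|\lesssim n/L$, with a constant independent of $L$, and*
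$$R(u,B)>z_0\sigma(u,B)\Rightarrow u\in U(B),\qquad R(u,B)<-z_0\sigma(u,B)\Rightarrow u\notin U(B). \tag{6}$$
*From any $L_0$-informative seed, every iterate is $L_0$-informative, and $|E_t|\lesssim n/\sqrt\lambda$ for all $t\ge3$.*

*Proof.* Since $|(\mathcal M_nx(B))_i|\lesssim|B|/n$, we have $L\lesssim\sqrt{\rho|B|}$. Thus $\rho|B|\ge1$ when $L_0$ is large, and Lemma 8(4) gives $\sigma(u,B)\lesssim\sqrt{\rho|B|}$ for typical $u$.

By (4), $e(u)\bar R(u,B)\ge m_-L\sqrt{\rho|B|}$ for all $u$. By Lemma 8(1) and (3), and because $L\lesssim\sqrt\lambda$, all but $O(n/L)$ nodes are typical and satisfy $e(u)R(u,B)\ge m_-L\sqrt{\rho|B|}/2$. For large $L_0$, these nodes have $e(u)Z(u,B)>z_0$, and at least $m_-n/2$ of them lie in $C$. Properties (BH1) and (BH2) now give (6), and with it the error bound.

By (1), there is $\varepsilon_0>0$ such that every $B$ with $|B\triangle C|\le\varepsilon_0n$ is $L$-informative with $L\asymp\sqrt\lambda$. Enlarge $L_0$ so that $|E_2|\le\varepsilon_0n$. The last claim follows by induction. ∎

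The next lemma shows that a small error set influences few nodes. For $\delta,\eta>0$, put $W^\circ_{uv}=W_{uv}\mathbb 1\{W_{uv}\le\eta\lambda\}$ and $\Gamma(E)=\{u:W^\circ(u,E)\ge\delta\lambda\}$.

**Lemma 10.** *If $\eta\le\delta/12$, there is $\varepsilon_1>0$ such that w.h.p. $|\Gamma(E)|\le|E|/2$ for all $E$ with $|E|\le\varepsilon_1n$.*

*Proof.* Suppose that $E$ violates the bound. Adjoin $\lceil|E|/2\rceil$ nodes of $\Gamma(E)$ to $E$. The union has some size $k\le2\varepsilon_1n$, and the pairs inside it carry truncated weight at least $\delta\lambda k/6$.

For a fixed set of size $k$, this weight is a sum of independent variables in $[0,\eta\lambda]$, with mean $\mu\lesssim\rho k^2$. Chernoff's inequality bounds the probability that it reaches $s=\delta\lambda k/6$ by $(e\mu/s)^{s/(\eta\lambda)}$. For small $\varepsilon_1$ this is at most $(a k/n)^{2k}$, with $a=a(\delta)$. The union bound is
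$$\sum_{1\le k\le2\varepsilon_1n}(en/k)^k(ak/n)^{2k}=\sum_{1\le k\le2\varepsilon_1n}(ea^2k/n)^k,$$
which tends to zero when $\varepsilon_1$ is small. ∎

Define the *margin* $Y_u=e(u)\{W(u,C)-\beta_nS(u)\}$, and note that $|Y_u|\le S(u)$. For real $\delta$ and $\eta>0$, let
$$V_\delta=\{u:Y_u\le\delta(S(u)+\lambda)\},\qquad X_\eta=\{u:\max_vW_{uv}>\eta\lambda\}.$$
We have $\mathbb EY_u=e(u)\bar R(u,C)\gtrsim\lambda$. So there is $\delta_0>0$ such that $\mathbb E[Y_u-\delta(S(u)+\lambda)]\ge\delta_0\lambda$ for all $u$ and all $0<\delta\le\delta_0$.

**Lemma 11.** *Fix $0<\delta\le\delta_0$, $\eta>0$ and $k\ge1$. There is $\eta'>0$ such that*
$$\mathbb P(u\in X_\eta)\lesssim\lambda\bar F(\eta'\lambda),\qquad \mathbb P(u\in V_\delta)\lesssim\lambda\bar F(\eta'\lambda)+\lambda^{-k}.$$
*If $F$ is light-tailed, then $\mathbb P(u\in V_\delta)\le e^{-a\lambda}$ for some $a>0$ independent of $\alpha$.*

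*Proof.* The first inequality is a union bound. Write $Y_u-\delta S(u)=\sum_vb_vA_{uv}\xi_{uv}$, with deterministic $|b_v|\lesssim1$.

The Fuk–Nagaev inequality (Nagaev, 1979) states that independent centered variables $\zeta_v$ of total variance $s^2$ satisfy
$$\mathbb P\Big(\sum_v\zeta_v\ge x\Big)\le\sum_v\mathbb P(\zeta_v>x/k)+(eks^2/x^2)^k.$$
Apply it to the negatives of the centered summands, with $x=\delta_0\lambda$ and $s^2\lesssim\lambda$. This gives the second inequality.

For light tails, Markov's inequality gives
$$\mathbb P(u\in V_\delta)\le\exp\Big\{t\delta\lambda-\sum_vp_{uv}(1-\mathbb Ee^{-tb_v\xi})\Big\},\qquad t>0. \tag{7}$$
For small $t$, the exponent is at most $-t\delta_0\lambda+O(t^2\lambda)$. ∎

We can now bound the error of every run by counts that do not involve the seed.

**Lemma 12.** *For each $0<\delta\le\delta_0$ there are constants $d,\eta>0$ such that w.h.p.*
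$$\tfrac23\,|V_{-\delta}\setminus X_\eta|\le\operatorname{err}^-\le\operatorname{err}^+\le2\,|V_\delta\cup X_\eta|. \tag{8}$$
*On the same event, $C$ is stable if $V_\delta=\emptyset$ and $\min_uD(u)\ge d$.*

*Proof.* Let $B$ satisfy $|E|\lesssim n/\sqrt\lambda$, where $E=B\triangle C$. By Lemma 8(2),
$$|e(u)R(u,B)-Y_u|\le W(u,E)+\delta S(u)/2 .$$
By Lemma 8(4), there is a constant $d\ge12$ such that $z_0\sigma(u,B)<\delta S(u)/2$ whenever $D(u)\ge d$. For such $u$, (6) yields
$$\begin{aligned}Y_u\ge\delta S(u)+W(u,E)&\ \Rightarrow\ u\notin U(B)\triangle C,\\ Y_u\le-\delta S(u)-W(u,E)&\ \Rightarrow\ u\in U(B)\triangle C.\end{aligned} \tag{9}$$
Taking $B=C$ proves the statement about stability.

Set $\eta=\delta/d$ and $X=V_\delta\cup X_\eta$. A node outside $X_\eta$ with $|Y_u|\ge\delta\lambda$ has $D(u)\ge S(u)/(\eta\lambda)\ge d$. Therefore, for $t\ge3$, (9) gives
$$E_{t+1}\subseteq X\cup\Gamma(E_t),\qquad V_{-\delta}\setminus X_\eta\subseteq E_{t+1}\cup\Gamma(E_t). \tag{10}$$

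By Lemma 11, $|X|=o(n)$ w.h.p. The map $\Gamma$ is monotone, so (10), Lemma 10 and induction on $m$ give
$$|E_3\cup\dots\cup E_m|\le2(|E_3|+|X|)=o(n).$$
Lemma 10 thus applies to $T_k=\bigcup_{t\ge k}E_t$ for every $k\ge3$. The first inclusion in (10) gives $|T_{k+1}|\le|X|+|T_k|/2$. Hence $|T_{t_n}|\le2|X|+1/2$, which is the upper bound because cardinalities are integers. The second inclusion gives $|V_{-\delta}\setminus X_\eta|\le\frac32|T_{t_n}|$. ∎

### A.1 Completing the proof of Theorem 2(a)

Finite variance implies $\lambda\bar F(\eta'\lambda)=o(1/\lambda)$. For light tails, this quantity is exponentially small in $\lambda$. Both claims follow from (8), Lemma 11 with $k=2$, and Markov's inequality. ∎

## Appendix B. Proof of Theorems 2(b), 2(c) and 3 and supporting lemmas

Write $I=I(C)$. In Lemmas 13 and 14, $F$ is light-tailed and Assumption 3 holds.

**Lemma 13.** *For every $\varepsilon>0$ and all small enough $\delta>0$, we have $\max_u\mathbb P(u\in V_\delta)\le e^{-(I-\varepsilon)\lambda}$ for large $n$.*

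*Proof.* Fix a label $i$ and a small $\tau>0$. Choose $t_0>0$ with $\Lambda_i(t_0)>\sup\Lambda_i-\tau$, and put $t=(1-\tau)t_0$. Concavity gives $\Lambda_i(t)\ge(1-\tau)\Lambda_i(t_0)$.

For $u\in C_i$, apply (7) with $t\phi(u)/\psi(u)$ in place of $t$. The exponent becomes
$$O(t\delta\lambda)-\lambda\phi(u)\cdot\frac1n\sum_v\phi(v)\mathbf P_{ic(v)}\big(1-\mathbb Ee^{-tg(v)\xi}\big), \tag{11}$$
where $g(v)=\{e_i(\mathbb 1_C(v)-\beta_n)-\delta\}\mathbf M_{ic(v)}\psi(v)/\phi(v)$.

Let $\bar g>0$ be the maximum of $-g_i$ on the support of $\nu$. Since $\Lambda_i(t_0)>-\infty$, the function $s\mapsto\mathbb Ee^{s\xi}$ is finite for $s<t_0\bar g$. It is therefore bounded and uniformly continuous on $(-\infty,(1-\tau/2)t_0\bar g]$. By Assumption 3, this interval contains every $-tg(v)$ when $\delta$ is small and $n$ is large.

It follows that the average in (11) tends to $\Lambda_i(t)$ as $n\to\infty$ and then $\delta\to0$. Also $\phi(u)\ge\underline\phi_i-o(1)$ uniformly. Taking $\tau$ small proves the lemma. ∎

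**Lemma 14.** *Suppose that $\limsup I\lambda/\log n<1$. For every $\varepsilon>0$, all small enough $\delta>0$, and every $\eta>0$, w.h.p. $|V_{-\delta}\setminus X_\eta|\ge ne^{-(I+\varepsilon)\lambda}$.*

*Proof.* Here $\lambda=O(\log n)$, so $\rho\to0$. Let $i$ attain the minimum in (3), and fix a small $\tau>0$.

*Step 1: truncation.* For $t\ge0$, define
$$\Lambda^\ell(t)=\mathbb E\big[\phi\mathbf P_{ic}\big(1-e^{-tg_i\xi}\mathbb 1\{\xi\le\ell\}\big)\big].$$
For large $\ell$, this function is smooth and strictly concave, with positive derivative at zero. It tends to $-\infty$ as $t\to\infty$, because $\mathbb P(g_i<0)>0$.

As $\ell\to\infty$, $\Lambda^\ell$ decreases pointwise to $\Lambda_i$. The compact sets $\{\Lambda^\ell\ge\sup\Lambda_i+\tau\}$ thus decrease to the empty set, so one of them is empty. Fix such an $\ell$. Fix $t$ slightly to the right of the maximizer of $\Lambda^\ell$, so that $\omega=-(\Lambda^\ell)'(t)$ satisfies $0<t\omega<\tau$.

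*Step 2: change of measure.* Choose $G\subseteq C_i$ consisting of $\lfloor n/\lambda^2\rfloor$ nodes with $\phi(u)\le\underline\phi_i+\tau$. For $u\in G$, let $\tilde Y_u$ be $\phi(u)/\psi(u)$ times the contribution to $Y_u$ from nodes outside $G$. Let $\mathcal T_u$ be the event that $\xi_{uv}\le\ell$ on every edge from $u$ to $N\setminus G$. Since $\rho\to0$ and $|G|=o(n)$,
$$\mathcal Z_u:=\mathbb E[e^{-t\tilde Y_u};\mathcal T_u]=\exp\{-\lambda\phi(u)\Lambda^\ell(t)+o(\lambda)\}.$$

Consider the law with density $e^{-t\tilde Y_u}\mathbb 1_{\mathcal T_u}/\mathcal Z_u$. Under it, the summands of $\tilde Y_u$ are independent and bounded, and each is non-zero with probability $O(\rho)$. Their sum has mean $-\lambda\phi(u)\omega+o(\lambda)$. By Chebyshev's inequality, for a large constant $a$, the event
$$\mathcal E_u=\mathcal T_u\cap\Big\{-2\omega\le\frac{\tilde Y_u}{\lambda\phi(u)}\le-\frac\omega2\Big\}\cap\{W(u,N\setminus G)\le a\lambda\}$$
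has tilted probability $1-o(1)$, uniformly in $u$. Undoing the tilt,
$$\mathbb P(\mathcal E_u)\ge(1-o(1))\,\mathcal Z_u\,e^{-2\tau\lambda\phi(u)}\ge e^{-(I+O(\tau))\lambda}.$$

*Step 3: counting.* The events $\mathcal E_u$, $u\in G$, are independent of one another and of the edges inside $G$. A node of $G$ has an edge inside $G$ with probability $O(1/\lambda)$, so w.h.p. at least half of $G$ has no such edge. If $u$ is one of these nodes and $\mathcal E_u$ occurs, then $u\in V_{-\delta}\setminus X_\eta$ for small $\delta$ and large $n$.

Conditionally on such a configuration inside $G$, the count therefore dominates a binomial variable with mean at least $(|G|/2)e^{-(I+O(\tau))\lambda}$. For small $\tau$, this mean diverges and exceeds $2ne^{-(I+\varepsilon)\lambda}$. Chebyshev's inequality completes the proof. ∎

For power tails, a single heavy edge can force one of its endpoints to follow the other.

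**Lemma 15.** *Let $F$ be power-tailed. If $h_n\to\infty$, then $\operatorname{err}^-\gtrsim h_n$ w.h.p. If $h_n\to h\in(0,\infty)$, then $\liminf\mathbb P(\operatorname{err}^-\ge1)>0$.*

*Proof.* Choose a constant $b$ with $\max_u\bar s(u)\le b\lambda/2$. Call a pair $(u,v)\in C\times(N\setminus C)$ *heavy* if $W_{uv}\ge4b\lambda/\beta$. Call a heavy pair *locked* if, after deleting the edge $uv$, both endpoints have strength at most $b\lambda$ and $u$ has degree at least $\bar d(u)/2$. Distinct locked pairs share no node.

The number of heavy pairs is a sum of independent indicators. By regular variation, its mean is of order $h_n$. The extra conditions for locking are independent of $W_{uv}$ and hold with probability $1-O(1/\lambda)$. So the expected number of heavy pairs that are not locked is $o(h_n)$. If $h_n\to\infty$, there are thus $\gtrsim h_n$ locked pairs w.h.p. If $h_n\to h\in(0,\infty)$, a locked pair exists with probability bounded away from zero.

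Work on the event of Lemma 8. Let $(u,v)$ be locked, and let $B=B_{t_n}$ for any $L_0$-informative seed. If $v\notin B$, then $W(u,B)\le b\lambda\le\beta S(u)/4$. Parts 2 and 4 of Lemma 8 give
$$R(u,B)\le-\beta S(u)/2<-z_0\sigma(u,B),$$
so $u\notin U(B)$ by (6). Hence $v\in E_{t_n}$ or $u\in E_{t_n+1}$. It follows that $\operatorname{err}^-$ is at least the number of locked pairs. ∎

### B.1 Proof of Theorem 2(b) and (c)

In (b), $\lambda\bar F(\eta'\lambda)$ decays faster than every exponential in $\lambda$. Lemmas 11–13 and Markov's inequality give $\operatorname{err}^+\le ne^{-(I-2\varepsilon)\lambda}$ w.h.p., for every $\varepsilon>0$. Above the threshold, this bound is less than one for small $\varepsilon$. Below the threshold, Lemmas 12 and 14 give the matching lower bound.

In (c), take $k>\gamma$ in Lemma 11. Regular variation gives $\mathbb E|V_\delta\cup X_\eta|\lesssim h_n$, so (8) gives the upper bound. The lower bound is Lemma 15. ∎

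### B.2 Proof of Theorem 3

By (2), each $C=C_j$ is a target. It is also an $L_0$-informative seed for itself. If $C$ is stable, then $\operatorname{err}^-=0$. If $\operatorname{err}^+=0$, then $C$ is stable.

The negative statement in (b) now follows from Lemmas 12 and 14. Sufficiency in (c) follows from Theorem 2(c). If $h_n\not\to0$, pass to a subsequence on which $h_n$ has a limit in $(0,\infty]$. Lemma 15 then gives necessity.

For the positive statements in (a) and (b), we use the last part of Lemma 12. For every $t>0$,
$$\mathbb P(D(u)<d)\le\exp\{td-(1-e^{-t})\bar d(u)\}. \tag{12}$$
Lemma 11, inequality (12) and a union bound prove (a).

For (b), note that $\Lambda_i\le\mathbb E[\phi\mathbf P_{ic}]$, so $\bar d(u)\ge(I-o(1))\lambda$. For large fixed $t$, the bound (12) is eventually at most $e^{-(I-\varepsilon)\lambda}$. Together with Lemma 13, this shows that $C$ fails to be stable with probability at most $2ne^{-(I-\varepsilon)\lambda}+o(1)$. This tends to zero for small $\varepsilon$. ∎

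## Appendix C. Proofs of the results on initialization

### C.1 Proof of Theorem 4

Since $\lambda\gg\log n$ and $F$ is light-tailed, Chernoff bounds show that w.h.p. every node is typical. Together with $\hat\kappa\lesssim1$, this gives
$$r_{uw}(S)\lesssim\rho,\qquad\sigma(u,B)^2\lesssim\rho|B|\qquad\text{for all }u,w,B. \tag{13}$$
Put $\mu_t=\lambda^t/n$. Then $\mu_q\to0$ and $\lambda\mu_q\to\infty$.

*Step 1: neighborhoods.* Fix $\varepsilon\ge0$ with $\bar F(\varepsilon)>0$. Let $N_t^\varepsilon$ be the set of nodes at distance $t$ from $v$ in the graph of edges with $\xi_{uw}>\varepsilon$.

Condition on the layers up to some $t<q$, and suppose that their total size is $O(\lambda^t)$. Each remaining node $u$ then joins the next layer independently, with probability
$$(1+o(1))\,\bar F(\varepsilon)\,\rho\,\phi(u)\sum_{w\in N_t^\varepsilon}\mathbf P_{c(u)c(w)}\phi(w).$$
Each community contributes $\gtrsim\lambda$ nodes in expectation, so Chernoff bounds permit a union bound over $v$. Thus each step multiplies the vector of community-wise sums of $\phi$ over the layer by $(1+o(1))\bar F(\varepsilon)\lambda\mathbf D_1\mathbf P$. For sums of $\psi$ over the new layer, $\mathbf D_2$ replaces $\mathbf D_1$.

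Let $w^*$ be the $i$-th column of $\mathbf D_2\mathbf P(\mathbf D_1\mathbf P)^{q-1}$. By induction, w.h.p. for all $v\in C_i$,
$$|N_t^\varepsilon|\asymp\lambda^t\quad(t\le q),\qquad x(N_q^\varepsilon)=(1+o(1))\,\bar F(\varepsilon)^q\mu_q\phi(v)\,w^*. \tag{14}$$

*Step 2: the first updates.* Fix $\varepsilon>0$. We claim that
$$N_t^\varepsilon\subseteq B_{t+1}\subseteq N_0^0\cup\dots\cup N_t^0,\qquad0\le t\le q. \tag{15}$$
This is clear for $t=0$. A node with no neighbor in $B_t$ has p-value at least $1/2>\alpha$, so (BH2) gives the upper inclusion. In particular, $\rho|B_t|\lesssim\mu_t$.

Suppose that $N_{t-1}^\varepsilon\subseteq B_t$. Each $u\in N_t^\varepsilon$ has $W(u,B_t)\gtrsim\varepsilon$, so (13) gives $Z(u,B_t)\gtrsim\varepsilon/\sqrt{\mu_t}$. Its p-value is therefore $o(\mu_t)$, while $|N_t^\varepsilon|/n\asymp\mu_t$. Property (BH1) gives the lower inclusion.

*Step 3: conclusion.* We have $y=\mathcal Mw^*$ and $\pi^ty=0$. Hence $J=\{j:y_j>0\}$ is non-empty and proper, and by (2) it defines a target.

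Choose $\varepsilon$ so that $\bar F(\varepsilon)^q$ is close to one. By (14) and (15), $e_j(\mathcal M_nx(B_{q+1}))_j\gtrsim\mu_q$ for every $j$. On the other hand,
$$\sqrt{|B_{q+1}|/(n\lambda)}\lesssim\sqrt{\mu_q/\lambda}=o(\mu_q).$$
So $B_{q+1}$ is $L_0$-informative for this target. By Theorem 2(a), its error is zero. ∎

### C.2 Proof of Proposition 5

Let $\Omega^*_{uv}=\mathbb 1\{c(u)=c(v)\}$, which is feasible. Grothendieck's inequality gives, for every feasible $\Omega$ and every matrix $Q$,
$$|\langle Q,\Omega\rangle|\le2\max_{x,x'\in\{\pm1\}^n}x^tQx'\le2\sqrt n\,\|Q\|.$$
By (2), the diagonal of $\mathcal M$ is positive and its other entries are negative. Using (4), the near-optimality of $\hat\Omega$, and Lemma 8(1),
$$\rho\sum_{u,v}|\Omega^*_{uv}-\hat\Omega_{uv}|\lesssim\langle\bar R,\Omega^*-\hat\Omega\rangle\le\langle\bar R-R,\Omega^*-\hat\Omega\rangle+n\lesssim n\sqrt\lambda .$$
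Hence $\sum_v|B^v\triangle C_{c(v)}|\lesssim n^2/\sqrt\lambda$. All but $O(n/\sqrt\lambda)$ of these terms are at most $\varepsilon_0n$, with $\varepsilon_0$ as in the proof of Lemma 9. The corresponding seeds are $L_0$-informative. ∎

### C.3 Proof of Proposition 6

Work on the event of Lemma 8, take $\alpha<1/2$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The constants in this proof do not depend on $\alpha$.

Since $\pi_n^t\mathcal M_n=0$, identity (4) shows that $\bar R(u,B)\le0$ throughout one community, say $C_2$. At least half of $B$ is typical and $\rho\to0$, so $\sigma(u,B)^2\gtrsim\rho|B|$ for typical $u$. By (BH2), every typical $u\in U(B)\cap C_2$ has
$$R(u,B)-\bar R(u,B)\gtrsim z_\alpha\sqrt{\rho|B|}.$$
Parts 1 and 3 of Lemma 8 give $|U(B)\cap C_2|\lesssim n/z_\alpha+n/\lambda$.

Put $y_j=x_j(U(B))/\pi_{n,j}$. Since $|U(B)|\ge\varepsilon n$, a small enough $\alpha_0$ ensures that $y_1-y_2\gtrsim\varepsilon$. The identity $\mathcal M_n\pi_n=0$ gives
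$$\mathcal M_nx(U(B))=|(\mathcal M_n)_{12}|\,(y_1-y_2)\,(\pi_{n,2},\,-\pi_{n,1})^t .$$
Both entries are bounded away from zero and have the required signs. So $U(B)$ is $L_0$-informative for $C_1$ when $n$ is large. ∎
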